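# Gap-ETH Lower Bounds for Approximation Schemes for Covering with Thin Blocks and Nonconvex Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifting strategy of Hochbaum and Maass covers $n$ points with nearly the minimum number of copies of a given object. The exponent of its running time grows with the ratio of the object's diameter to the side of its largest inscribed cube. For blocks of a single orientation this ratio can be removed. It is shown here, under the Gap Exponential Time Hypothesis and in every fixed dimension $d\ge2$, that it cannot be removed once quarter turns are allowed. For every block with rational sides $D_1\ge\dots\ge D_d$ and sufficiently large aspect ratio, and every sufficiently small relative error $\epsilon$, the best exponent of $n$ is $\Theta(\kappa/\epsilon^{d-1})$, where $\kappa=D_1^d/(D_1\cdots D_d)$.

Somewhat weaker lower bounds are proved for arbitrary rotations. For certain disconnected objects, translations alone force the full $d$th power of the ratio into the exponent.

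**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Covering, aspect ratio, shifting strategy, lower bounds, Gap-ETH

## 1. Introduction

This paper determines how the shape of a covering object can affect the running time of an approximation scheme. Suppose that the significant points of an image are to be stored in as few $\rho\times1$ patches as possible. If all patches are horizontal, a change of scale turns them into squares, and $\rho$ plays no role. If each patch may be horizontal or vertical, no change of scale does this. We ask what the second orientation costs.

The question comes from Hochbaum and Maass [9, Sec. 3]. Let $D$ be the diameter of an object in $d$-space and $\tilde D$ the side of its largest inscribed cube. For objects of known orientation, their scheme attains relative error $\epsilon$ in time $n^{O((D/(\epsilon\tilde D))^d)}$. They remove $D/\tilde D$ from the exponent for blocks of one orientation, and they propose the search for faster local algorithms, exact or approximate. One could hope that the shape always contributes just a multiplicative factor to the running time.

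The role of $\epsilon$ alone is now understood for balls. Dynamic programming lowers the exponent to $O(1/\epsilon^{d-1})$; see Gonzalez [7]. Marx [13, 14] proved lower bounds for planar schemes, and Cáceres, Kisfaludi-Bak, and Odak [3] showed under Gap-ETH that this exponent is optimal for unit balls in every fixed dimension.

Less is known about shape. Covering by lines, the limit of covering by thin rotating rectangles, has no approximation scheme unless $P=NP$ [11], but this gives no exponent for any fixed rectangle. Har-Peled and Quanrud [8] obtain a small power of the density in the exponent for set cover with prescribed triangles. The closest work is that of Kisfaludi-Bak, Marx, and van der Zanden [10]. They determine the effect of fatness on *exact* algorithms for selecting disjoint objects in dimension $d\ge3$.

Our main result gives the joint dependence on shape and error. Assume Gap-ETH, fix $d\ge2$, and consider any block with rational sides $D_1\ge\dots\ge D_d$ and large aspect ratio $\rho=D_1/D_d$. If all axis-parallel positions are permitted, then for small $\epsilon$ the best exponent is
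$$\Theta(\kappa/\epsilon^{d-1}),\qquad \kappa=\frac{D_1^d}{D_1D_2\cdots D_d}.$$
Here $\rho\le\kappa\le\rho^{d-1}$. For the patches above, the second orientation therefore raises the exponent from $O(1/\epsilon)$ to $\Theta(\rho/\epsilon)$.

For arbitrary rotations our bounds are not tight. They lose a factor $(\log\rho)^{d-1}$ when $\epsilon$ is below a small multiple of $1/\log\rho$, and they give $\Omega(\kappa^{1-O(\epsilon)})$ for every small $\epsilon$. We also construct disconnected objects whose translates require exponent $\Omega((D/\tilde D)^d/\epsilon^{d-1})$. Thus the power of $D/\tilde D$ in [9] is optimal for general objects.

Several ideas are borrowed. Closed chains of squares go back to Fowler, Paterson, and Tanimoto [6], and the encoding of large values by small displacements to Marx [13]. Bundles of thin boxes appear in [10]. The grouping of many wires of a gap formula into one variable appears in [3]. The new difficulty is that covering blocks may be placed anywhere. Our instances have on the order of $\kappa$ gadgets within reach of a single block, and we must show that each surplus block disturbs very few of them.

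Section 2 describes the gadget and proves the "ring lemma." Section 3 applies it to blocks, and Section 4 to nonconvex objects. Section 5 supplies the upper bounds, and Section 6 lists what remains open.

We use the following conventions. Algorithms are deterministic. An algorithm has *exponent* $E$ if its time is at most $n^E$ times a polynomial in the length of the longest coordinate. This polynomial may depend on the object and on $\epsilon$. Constants in $O$, $\Omega$, and $\Theta$ depend only on $d$ and on the following hypothesis [5, 12], stated in its bounded-occurrence form [3, Lemma 3].

**Gap-ETH.** *There are $\xi,\lambda>0$ for which no algorithm performs the following task in time $O(2^{\lambda m})$. The input is a formula with $m$ clauses, at most three literals per clause, and at most three occurrences per variable. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\xi m$ clauses.*

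## 2. The Ring Construction

Let $B$ be a block with sides $\rho=D_1\ge\dots\ge D_d=1$. A *copy* is a set congruent to $B$. Volumes are normalized so that a copy has volume 1.

Axes are numbered modulo $d$. Let $q(i,j)\in\{1,\dots,d\}$ be congruent to $j-i$. A copy has *class* $i$ if it is axis-parallel with side $E_j=D_{q(i,j)}$ along axis $j$. It then has side 1 along axis $i$ and side $\rho$ along axis $i+1$. Dividing each coordinate by $E_j$ gives *$i$-units*, in which copies of class $i$ are unit cubes. Distances in $i$-units are taken in the maximum norm.

A *ring* of class $i$ consists of six such cubes that move together. Work in $i$-units, with axis $i+1$ horizontal and axis $i$ vertical. Let $N\ge1$ be an integer, let $\eta>0$ be small, and put $\sigma=\eta/(N+1)$. For $0\le s\le N$, let $X_a(s)$ be the product of $[-\frac12,\frac12]^{d-2}$ with the unit square whose lower left corner is given below. The table also defines a *hub* and $N$ *links* for each cube. Their remaining coordinates are zero.

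| $a$ | Corner of $X_a(s)$ | Hub | Link $r$, for $r=1,\dots,N$ |
|---|---|---|---|
| 1 | $(-\frac34,\ -1+\sigma s)$ | $(-\frac12,-\frac12)$ | $(0,\ \sigma r)$ |
| 2 | $(-\frac14,\ \sigma(s+1))$ | $(\frac12,\frac12)$ | $(\frac34-\eta+\sigma(r-1),\ 1+\sigma(r+1))$ |
| 3 | $(\frac34-\eta+\sigma s,\ 1)$ | $(\frac54,\frac32)$ | $(\frac74-\eta+\sigma r,\ 1+\eta-\sigma(r-1))$ |
| 4 | $(\frac74-\eta,\ \eta-\sigma s)$ | $(\frac52,\frac12)$ | $(2,\ \eta-\sigma r)$ |
| 5 | $(\frac54-\eta,\ \eta-1-\sigma(s+1))$ | $(\frac32,-\frac12)$ | $(\frac54-\sigma(r-1),\ \eta-1-\sigma(r+1))$ |
| 6 | $(\frac14-\sigma s,\ \eta-2)$ | $(\frac34,-\frac32)$ | $(\frac14-\sigma r,\ -1+\sigma(r-1))$ |

With $X_7=X_1$, the table shows that link $r$ of row $a$
$$\text{lies in }X_a(s)\iff s\ge r,\qquad\text{lies in }X_{a+1}(s)\iff s\le r-1.\tag{2.1}$$
It lies in none of the other four cubes.

For an integer $s\in\{0,\dots,N\}$, the cubes $X_1(s),\dots,X_6(s)$ form *state* $s$. There is a slit between $X_1(s)$ and $X_2(s)$. Consider a point within $1/4$ of the origin at height $\sigma(s'+\frac12)$, where $s'\in\{0,\dots,N\}$. Then
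$$\text{state }s\text{ covers the point}\iff s\ne s'.\tag{2.2}$$

Setting $\eta=0$ gives six *limit cubes* $X_a$. Their union $G$ lies in $[-3,3]^d$. Put $\Lambda=4+64d(d+1)$.

**LEMMA 2.1 (THE RING LEMMA).** *There is a finite set $S\subset G$ of "sites," depending only on $d$, with the following property. For every $B$, every sufficiently small rational $\eta$ (depending on $B$), and every $N$, there is a set $P_0$ of $6N+O(1)$ rational points, each within $2\eta$ of a site, such that:*

(i) *every state covers $P_0$;*

(ii) *any six copies that lie in $[-\Lambda-1,\Lambda+1]^d$ and cover $P_0$ form a state, whatever orientations are permitted.*

PROOF. We first force the copies to be near the limit cubes. Suppose six convex bodies of volume 1 cover $G$. Since $G$ has volume 6, they tile it. The interior of $G$ has four components, namely the interiors of $X_3$, $X_6$, $X_1\cup X_2$, and $X_4\cup X_5$. Two of the bodies therefore tile $X_1\cup X_2$. A hyperplane separating them must contain both reflex ridges of this union, for otherwise one body would be nonconvex. Hence these bodies are $X_1$ and $X_2$. The same holds for $X_4\cup X_5$, so the six bodies are the limit cubes.

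Take increasing finite sets of rational interior points of the limit cubes, with union dense in $G$. Blaschke's selection theorem states that a bounded sequence of compact convex sets has a Hausdorff-convergent subsequence, and volume is continuous under such convergence. So for every $\beta>0$, one of these finite sets, $F$, has the following property. Any six convex bodies of volume 1 in $[-\Lambda-1,\Lambda+1]^d$ that cover $F$ can be numbered so that the $a$th is within Hausdorff distance $\beta$ of $X_a$.

A copy is a parallelepiped $\{z:\alpha_j\le\varphi_j\cdot z\le\alpha_j+1,\ j=1,\dots,d\}$ with $|\det(\varphi_{jk})|=1$. As it approaches a unit cube, the vectors $\varphi_j$, suitably ordered and signed, approach the coordinate vectors. Fix $\beta<1/8$, depending only on $d$, so small that
$$\tfrac12\le\varphi_{jj}\le2,\qquad \omega_j:=\sum_{k\ne j}|\varphi_{jk}|\le\tfrac1{16}.$$

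Next we prevent rotation. For each $a$ and each axis $j$, consider the points of $\bigcap_sX_a(s)$ whose coordinates other than the $j$th are within $1/16$ of those of the hub. They form a box, which we call a *beam*. Its length is at least $1-\eta$ if $X_a(s)$ moves along axis $j$, and exactly 1 otherwise.

Let $P_0$ consist of $F$, the vertices of the beams, and the links. Let $S$ consist of their positions at $\eta=0$. For small $\eta$, claim (i) follows from the definitions and (2.1).

Now take six copies as in (ii). The beams of cube $a$ are at distance at least $1/8$ from the other limit cubes, so the $a$th copy contains them. Measuring the $j$th beam by $\varphi_j$ gives $(1-\eta)\varphi_{jj}+\omega_j/8\le1$. Also $\|\varphi_j\|_2\le\varphi_{jj}+\omega_j/16$. Hadamard's inequality yields
$$1\le\prod_j\left(\varphi_{jj}+\frac{\omega_j}{16}\right)\le\prod_j\left(1+2\eta-\frac{\omega_j}{16}\right).$$
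Thus $\omega_j=O(\eta)$ and $|\varphi_{jj}-1|=O(\eta)$.

Return to the original coordinates. As $\eta\to0$, the unit facet normals $u_j$ of the copy tend to the coordinate vectors, and the corresponding widths tend to $E_j$. These widths belong to the finite set $\{D_1,\dots,D_d\}$, so they equal $E_j$ for small $\eta$. If $j$ is not the axis of motion, the $j$th beam gives
$$E_ju_{jj}+\frac18\sum_{k\ne j}E_k|u_{jk}|\le E_j.$$
Since $1-u_{jj}\le\sum_{k\ne j}u_{jk}^2$, we obtain $\sum_{k\ne j}|u_{jk}|\le8\rho\sum_{k\ne j}u_{jk}^2$. For small $\eta$ this forces $u_{jk}=0$ for all $k\ne j$. The last normal is determined by orthogonality. The copy is therefore of class $i$, and the beams show that it is $X_a(s_a)$ for some real $s_a\in[0,N]$.

Finally, (2.1) with $r=\lfloor s_a\rfloor+1$ gives $s_{a+1}\le\lfloor s_a\rfloor$. This inequality is trivial if $s_a=N$. Going once around the ring shows that all $s_a$ are the same integer. Q.E.D.

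The next lemma controls copies that do not stay near one ring.

**LEMMA 2.2.** *In the maximum norm, let $C$ be a convex body of diameter at least $L$, and let $U$ be a union of axis-parallel cubes of side $b$ at mutual distances at least $L$. Then*
$$\operatorname{vol}(C\cap U)\le(d+1)\frac bL\operatorname{vol}(C).$$

PROOF. Consider the chords parallel to a diameter of $C$. Their length is a nonnegative concave function on a $(d-1)$-dimensional convex projection, with maximum at least $L$. Comparison with a cone shows that the average length is at least $L/d$. A chord of length $y$ meets at most $1+y/L$ cubes, each in length at most $b$. Integration over the projection gives the bound. Q.E.D.

## 3. Lower Bounds for Covering with Blocks in Arbitrary Dimensions

**THEOREM 3.1.** *Assume Gap-ETH and fix $d\ge2$. There are positive constants $\gamma,\epsilon_0,\rho_0,C_0$ with the following property. Let $B$ be a block with rational sides and aspect ratio $\rho\ge\rho_0$, and let $0<\epsilon\le\epsilon_0$. No algorithm that covers points by copies of $B$ within relative error $\epsilon$ has exponent*

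(a) *$\gamma\kappa/\epsilon^{d-1}$, if all axis-parallel copies are permitted;*

(b) *$\gamma\kappa/(\epsilon\log\rho)^{d-1}$, if all copies are permitted and $\epsilon\le\epsilon_0/\log\rho$;*

(c) *$\gamma\kappa^{1-C_0\epsilon}$, if all copies are permitted.*

We build a network of rings whose slits cross, displace the rings so that no copy reaches the sites of many of them, and route a formula through the network. Only the last step depends on the formula. Since $B$ and $\epsilon$ are fixed, the earlier choices are finite data built into the reduction.

*Scales.* Let $\Gamma\ge4\Lambda$ be an integer, depending only on $d$, such that
$$\frac{2d(d+1)(2\Lambda)^{d+1}}{\Gamma}\le\delta:=\frac{8^{-d}}{2|S|}.\tag{3.1}$$
Define $R_1=1$, $T_q=256\Gamma R_q$, and $R_{q+1}=128\Gamma R_qT_q^d$. Take $\rho_0>R_d$, and let $p$ be the largest index with $D_p\ge\rho/R_p$. Then $1\le p<d$. Put $T=T_p$, $h=\rho/(64R_p)$, and $h'=h/T^d$. We have
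$$h\le D_p/64,\qquad Th=4\Gamma\rho,\qquad h'>2\Gamma D_{p+1},\qquad h'=\Omega(\rho).\tag{3.2}$$
Axis $j$ is *long* for class $i$ if $q(i,j)\le p$, and *short* otherwise.

The network has two integer parameters, $l\ge1$ and $M\ge\Gamma+1$. Put $D_p^*=h'$, and $D_r^*=D_r$ for $r>p$. A *word* is a sequence of integers $b=(b_{p+1},\dots,b_d)$ with
$$0\le b_r<w_r:=\left\lceil\frac{D_{r-1}^*}{32dMD_r}\right\rceil.$$
Write $[b]_q=M\sum_{p<r\le q}b_rD_r$. Since $Mb_rD_r<D_{r-1}^*/(32d)$,
$$0\le[b]_d-[b]_q<D_q^*/32\qquad(p\le q\le d).\tag{3.3}$$
If $b$ and $b'$ first differ at an index $r\le q$, it follows that
$$|[b]_q-[b']_q|\ge(M-1)D_r\ge(M-1)D_q.\tag{3.4}$$

*Nodes and rings.* A *cell* is an element $c$ of $\{1,\dots,l\}^d$. Let $\chi(c)\in\{0,\dots,T^d-1\}$ number its residue class modulo $T$. A *node* $x$ consists of pairs $(c^j,b^j)$ of a cell and a word, one for each axis $j$, whose cells are pairwise within distance 1 in the maximum norm. Put
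$$y_j^q(x)=hc_j^j+h'\chi(c^j)+[b^j]_q.$$
The node is located at $(y_1^d(x),\dots,y_d^d(x))$.

Each node $x$ belongs to one ring $g_i(x)$ of each class $i$. This ring is identified by $i$ and by the following data on every short axis $j$: the cell $c^j$, and the entries of $b^j$ up to index $q(i,j)$. Its *center* has $j$th coordinate $y_j^{q(i,j)}(x)$ on a short axis and $hc_j^i$ on a long axis. This is well defined because axis $i$ is short. Both the node and the center lie within $2h$, in every coordinate, of each point $hc^j$.

Rings of the same class with the same identifying cells form a *bundle*. The *territory* and the *zone* of a ring of class $i$ are the closed cubes of radii 4 and $\Lambda$ about its center, in $i$-units.

Let $W$ be the number of words, and put
$$\nu_q=\prod_{r>\max(p,q)}w_r,\qquad\nu=\prod_{q=1}^d\nu_q,\qquad k_0=W^d/\nu,\qquad k=k_0l^{d-1}.$$
Each ring has $O(\nu)$ nodes, and each bundle has $k_0$ rings. The total number of rings is $K=\Theta(kl)$, and $K\ge k$. By (3.2),
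$$k_0=\prod_{q>p}w_{p+1}\cdots w_q\ge\prod_{q>p}\frac{h'}{(32dM)^dD_q}=\Omega(\kappa M^{-d^2}).\tag{3.5}$$

**LEMMA 3.2.** *The network has the following properties.*

(i) *In $i$-units, $x$ is within $1/32$ of the center of $g_i(x)$.*

(ii) *In $i$-units, distinct rings of class $i$ have centers at least $\Gamma$ apart. Within a bundle the centers are at least $M-1$ apart.*

(iii) *The other zones occupy volume at most $\delta$ in any one zone.*

(iv) *Every copy is within Euclidean distance $\sqrt d$ of only $O(\nu)$ nodes.*

PROOF. Claim (i) follows from (3.3) on short axes and from $2h\le D_p/32$ on long axes.

Within a bundle, (ii) is (3.4). Rings in different bundles have different cells on some short axis. If these cells have different values of $\chi$, the centers differ on that axis by at least $h'/2>\Gamma D_{p+1}$. Otherwise the cells are at least $T$ apart, and the centers differ in some coordinate by at least $(T-4)h\ge\Gamma\rho$.

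By (ii), zones of one class are at least $\Gamma/2$ apart in the units of that class. If $i'\ne i$, some axis is long for $i$ and short for $i'$, because the long axes form distinct cyclic intervals of length $p<d$. A zone of class $i$ thus has diameter at least $D_p/D_{p+1}\ge\Gamma$ in $i'$-units. Apply Lemma 2.2 to it with $b=2\Lambda$ and $L=\Gamma/2$. Summing over $i'$ and using (3.1) gives (iii).

In (iv) there are $O(1)$ possibilities for the cells of the node, so fix them. Let $u_r$ be the unit direction of the copy's side of length $D_r$. The difference of two of the node locations is $z=\sum_r\alpha_ru_r$ with $|\alpha_r|=O(D_r)$.

Expand the determinant of the orthogonal matrix with rows $u_r$ along its last row, keep a largest minor, and repeat. This orders the axes so that every leading principal minor has absolute value at least $1/d!$. If the first $q-1$ coordinates of $z$ vanish, Cramer's rule gives $|\alpha_r|=O(D_q)$ for $r<q$ as well as for $r\ge q$. Hence, once the words on the first $q-1$ axes are fixed, the next coordinate is confined to an interval of length $O(D_q)$.

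For $q>p$, (3.3) and (3.4) then leave $O(\nu_q)$ choices for the next word. For $q\le p$ there are only $W=\nu_q$ words in all. Multiplying these bounds proves (iv). Q.E.D.

We place each ring with its origin at its center plus a *displacement* in $[-\frac1{16},\frac1{16}]^d$, measured in the units of its class. Its sites and limit cubes then lie in its territory. Territories and zones are not displaced.

**LEMMA 3.3.** *There are rational displacements such that no site lies in the zone of another ring, and every permitted copy is within Euclidean distance $1/2$ of sites of fewer than $t$ rings. Here $t=O(1)$ for axis-parallel copies, and $t=O(1+\log\rho/\log M)$ for arbitrary copies.*

PROOF. By Lemma 3.2(iii), the first requirement excludes displacements of total volume at most $|S|\delta=8^{-d}/2$. This is at most half of those available. Choose the displacements independently and uniformly from the remainder.

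Take a finite set of orientations such that every permitted copy is within Hausdorff distance 1 of a concentric copy in one of them. In the axis-parallel case $d!$ orientations suffice. In general $\rho^{O(1)}$ suffice, by taking a net of orthogonal matrices of mesh $\Theta(1/\rho)$. For each orientation, tile space with translates of the block and enlarge every tile sixfold about its center. Call the results *test boxes*. The 1-neighborhood of every permitted copy lies in a test box. Each point lies in at most $H$ test boxes, where $H=O(1)$ or $H=\rho^{O(1)}$, respectively.

Let $\pi_g(Q)$ be the probability that the test box $Q$ contains a site of ring $g$. It is at most a constant times the volume that $Q$ shares with the territory of $g$. Also $\sum_Q\pi_g(Q)\le|S|H$.

A test box has diameter $O(\rho)=O(h)$, so it meets territories from $O(1)$ bundles. If it meets two territories of one bundle, Lemma 2.2 applies with $L=M-9$, and the sum of $\pi_g(Q)$ over that bundle is $O(1/M)$. Every other bundle contributes at most one nonzero term. Consequently, for a constant $C$,
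$$\prod_g\bigl(1+M\pi_g(Q)\bigr)\le M^C.$$

For a set $A$ of $t$ rings, let $\mathcal E_A$ be the event that some test box contains a site of each. Expanding the product above gives, for every $g$,
$$\sum_{A\ni g}\Pr(\mathcal E_A)\le\sum_Q\pi_g(Q)M^{C+1-t}\le|S|HM^{C+1-t}\le\tfrac12e^{-t},\tag{3.6}$$
for a suitable $t=O(1+\log H/\log M)$.

We use the Lovász local lemma [1, Lemma 5.1.1]. It states that all events can be avoided if there are numbers $0\le x_A<1$ with $\Pr(\mathcal E_A)\le x_A\prod(1-x_{A'})$, the product being over the neighbors of $A$ in a dependency graph. Here the neighbors are the sets that meet $A$. Take $x_A=e^t\Pr(\mathcal E_A)\le1/2$. By (3.6), the product is at least $\exp(-2\sum x_{A'})\ge e^{-t}$, as required.

A sufficiently small perturbation makes the displacements rational. It keeps the sites outside the other zones, which are closed, and moves each site by less than $1/2$. Q.E.D.

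The next lemma uses only the incidences between nodes and rings. Its paths are the usual dimension-order routes between random endpoints; compare [15].

**LEMMA 3.4.** *Fix the network, and let a formula as in Gap-ETH have sufficiently many clauses $m$. In time $2^{O(m/k)}$ one can compute $N=2^{O(m/k)}$ and, for each node $x$, a list of forbidden tuples of states of $g_1(x),\dots,g_d(x)$, such that:*

(i) *if the formula is satisfiable, some choice of states avoids all forbidden tuples;*

(ii) *if some choice of states avoids them at all but $z$ nodes, some truth assignment violates only $O(zm/(\nu k))$ clauses.*

PROOF. Give every variable and every clause a *terminal* node $((c,b^1),\dots,(c,b^d))$, with all entries chosen independently and uniformly. For each occurrence of a variable in a clause, form a route between their terminals as follows. First move the cell by unit steps to its destination, correcting its coordinates in order. Each step is carried out on the $d$ pairs one at a time. Then replace the $d$ words one at a time. Consecutive nodes differ only in the pair on one axis $j$, so they share their ring of class $j-1$.

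The moving cell visits a given cell with probability at most $d/l^{d-1}$. Independently of the cells, the route uses at most $d+1$ tuples of words, each uniformly distributed. The expected number of routes through a given node is therefore
$$O\bigl(m/(l^{d-1}W^d)\bigr)=O(m/(\nu k)).\tag{3.7}$$
Each route shares a terminal with $O(1)$ others, so this number has variance $O(m)$. Apply the method of conditional expectations to the sum, over all nodes, of the squared deviations from the means. As the network is fixed, this finds in polynomial time terminals for which every deviation is $o(m)$. For large $m$, the bound (3.7) then holds at every node.

Let $V_g$ be the set of variables whose routes visit a node of $g$. Then $|V_g|=O(m/k)$. Put $N+1=2^{\max_g|V_g|}$, and read the last $|V_g|$ bits of a state of $g$ as an assignment to $V_g$. Forbid a tuple at $x$ if two of its assignments disagree on a common variable, or if its first assignment violates a clause with terminal $x$.

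A satisfying assignment gives (i). For (ii), read each variable from the ring of class 1 at its terminal. A clause is satisfied unless one of its routes visits one of the $z$ exceptional nodes. Now apply (3.7). Q.E.D.

PROOF OF THEOREM 3.1. The instance has three kinds of points.

1. For each ring $g$, take the displaced image $P_g$ of $P_0$.
2. Shrink the six limit cubes of $g$ slightly about their centers, leaving total volume at least $6-\frac18$. Call their union the *core* of $g$. Take a finite rational $\zeta$-dense subset of each core. Here $\zeta$ is so small that passing to the $\zeta$-neighborhood adds volume at most $1/(56K)$ to a copy.
3. For each forbidden tuple $(s_1,\dots,s_d)$ at a node $x$, take a *probe*. Its $i$th coordinate is that of the displaced origin of $g_i(x)$, plus $\sigma(s_i+\frac12)$.

Choose $\eta\le1/16$, independently of $N$, so small that Lemma 2.1 applies and every state covers its core. We also require each point of $P_g$ to lie outside all other zones and within Euclidean distance $1/2$ of a site of $g$.

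The center of $g_i(x)$ has the same $i$th coordinate as $x$, so a probe is within $1/8$ of its node in every coordinate. In $i$-units it is thus within $\frac18+\frac1{32}+\frac1{16}<\frac14$ of the origin of $g_i(x)$. By (2.2), the $d$ rings at $x$ miss the probe exactly when their states form the forbidden tuple. The probe lies in no other zone, since zones of one class are disjoint.

If the formula is satisfiable, Lemma 3.4(i) therefore gives a cover by $6K$ axis-parallel copies.

Conversely, consider a cover by at most $6K+\Delta$ permitted copies, where $0\le\Delta\le K$. A copy is *local* to a ring if it lies in that ring's zone. By Lemma 3.2(iii), it is local to at most one ring. Call the remaining copies *stray*, and let $f$ be their number.

A stray copy that meets a territory of class $i$ has diameter at least $\Lambda-4$ in $i$-units. By Lemma 2.2, it covers volume at most $8(d+1)/(\Lambda-4)=1/(8d)$ of those territories. It thus covers volume at most $1/8$, summed over all cores.

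The $\zeta$-neighborhoods of the copies cover the cores, so the copies themselves miss volume at most $1/8$ of any core. Copies local to other rings cover at most $\delta\le1/8$ of it. If a ring has $6-a$ local copies, with $a\ge1$, stray copies must therefore cover volume at least $a-\frac38\ge a/2$ of its core.

Let $A^-$ and $A^+$ be the total shortage and the total surplus of local copies, relative to six per ring. We have shown that $A^-\le f/4$. Counting copies gives $A^+-A^-+f\le\Delta$. Hence
$$f\le2\Delta,\qquad A^++A^-\le\Delta.\tag{3.8}$$

Call a ring $g$ *intact* if it has exactly six local copies and no stray copy meets $P_g$. By Lemma 2.1, its local copies then form a state. By (3.8) and Lemma 3.3, only $O(t\Delta)$ rings are not intact. Give those rings arbitrary states.

A node has an allowed tuple if its rings are intact and no stray copy covers one of its probes. Each ring has $O(\nu)$ nodes, so by Lemma 3.2(iv) only $O(t\Delta\nu)$ nodes fail this condition. Lemma 3.4(ii) gives a truth assignment that violates $O(t\Delta m/k)$ clauses. This is less than $\xi m$ when $\Delta=c_1k/t$, for a small constant $c_1>0$.

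Since $K=O(kl)$, there is a constant $c_2>0$ such that $6K\epsilon\le c_1k/t$ whenever $\epsilon\le c_2/(tl)$. Provided $t\epsilon\le c_2$, take $l=\lfloor c_2/(t\epsilon)\rfloor$. An algorithm with relative error $\epsilon$ then distinguishes the two cases of Gap-ETH. By (3.5),
$$k=\Omega\left(\frac{\kappa}{M^{d^2}(t\epsilon)^{d-1}}\right).\tag{3.9}$$

For large $m$, the number of points and the construction time are at most $2^{C_1m/k}$, for a constant $C_1$. The coordinates have length linear in $m$. If $k\ge2C_1/\lambda$, an algorithm with exponent $\lambda k/(2C_1)$ therefore contradicts Gap-ETH.

For (a) and (b), take $M=\Gamma+1$. Then $t=O(1)$ and $t=O(\log\rho)$, respectively, and (3.9) gives the stated exponents.

For (c), take $M=\lceil(\Gamma+1)\rho^{C_2\epsilon}\rceil$. Then $t\epsilon=O(\epsilon+1/C_2)$, which is at most $c_2$ if $C_2$ is large and $\epsilon_0$ is small. Since $\rho\le\kappa$, we get $k=\Omega(\kappa^{1-C_2d^2\epsilon})$.

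In all three cases $k=\Omega(\sqrt\rho)$ when $\epsilon_0$ is small. A large enough $\rho_0$ thus ensures $k\ge2C_1/\lambda$. Q.E.D.

## 4. Application of the Construction to Nonconvex Objects

A nonconvex object can make use of the same network without being turned. The object below is disconnected and has many components, but it depends neither on $\epsilon$ nor on the input.

**THEOREM 4.1.** *Assume Gap-ETH and fix $d\ge2$. There are positive constants $\gamma,\epsilon_0,\rho_0$ with the following property. For every $\rho\ge\rho_0$ there is a finite union $Y$ of rational axis-parallel cubes, with $D/\tilde D\le\rho$, such that for every $0<\epsilon\le\epsilon_0$, no algorithm that covers points by translates of $Y$ within relative error $\epsilon$ has exponent $\gamma\rho^d/\epsilon^{d-1}$.*

PROOF. Let $L=\Theta(\rho)$ be a multiple of 4, with $L/\rho$ sufficiently small. Take the network of Section 3 for $M=\Gamma+1$ and an auxiliary block with sides $\rho',1,\dots,1$. For this block $k_0=w_2^{d-1}=\Theta((\rho')^{d-1})$. Choose $\rho'$ so that $k_0=\Theta(L^d)$, with $k_0/L^d$ sufficiently small.

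We keep only the incidences of the network, and for now let the cells range over $\mathbb Z^d$. The incidences are invariant under translation of the cells. Two items are *equivalent* if they differ by a translation in $3\mathbb Z^d$. Distinct nodes of one ring are inequivalent.

A *piece* is a pair $\tau=(g,a)$, where $g$ is a ring and $1\le a\le6$. We give each ring and each node a new *place* in space. Each piece receives four further places, its *anchors*, and a *base* $o_\tau$, which is not counted as a place. Assign a ring of class $i$ and its pieces to its cell $c^i$, and a node to its cell $c^1$. Divide the nodes of each cell into $O(k_0)$ groups of at most $\nu$.

Give the rings, anchors, bases, and groups of cell $c$ distinct points of $4\mathbb Z^d$ in $Lc+[0,L)^d$. Perturb every place and base by less than $1/4$. Do all this periodically, with one perturbation vector for each equivalence class.

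Let $\theta>0$ be a small rational. The object $Y$ consists of the cube $[-\frac12,\frac12]^d$ and a number of *grains*. For one representative $\tau=(g,a)$ of each equivalence class of pieces, include the following grains:

- $u-o_\tau+\theta X_a$, where $u$ is the place of $g$ or, if $a\le2$, of any node of $g$;
- $u-o_\tau+\theta[-\frac12,\frac12]^d$, where $u$ is an anchor of $\tau$.

Here $X_a$ is a unit cube, arranged as in Section 2 for the class of $g$. Label each grain by $(\tau,u)$. The diameter of $Y$ is $O(L)$, so $D/\tilde D\le\rho$.

Say that grain $(\tau,u)$ of $Y+z$ *touches* a place $w$ if $\|z+u-o_\tau-w\|_\infty\le8\theta$. If distinct grains $(\tau,u)$ and $(\tau',u')$ touch $w$ and $w'$, then
$$(u-o_\tau-w)-(u'-o_{\tau'}-w')\tag{4.1}$$
has norm at most $16\theta$. Up to periodicity, only finitely many expressions (4.1) are relevant, since $w$ and $w'$ are within $O(L)$ of each other. Choose rational perturbations for which places are distinct and such an expression vanishes only if its perturbation vectors cancel formally. Then choose $\theta$ so that every nonzero expression, and every difference of distinct places, has norm greater than $16\theta$.

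Formal cancellation in (4.1) forces $\tau=\tau'$, because bases are not places. Since $u$ and $u'$ are then inequivalent, it also forces $w-u=w'-u'$ to be a period. Thus a translate with two touching grains has $z$ within $8\theta$ of a base.

Call a translate *local* to a piece if $z$ is within $8\theta$ of its base, and *stray* if it is local to no piece. By the same argument, a local translate touches only the places used for its piece, each with the corresponding grain. A stray translate touches at most one place.

Now restrict the network to cells in $\{1,\dots,l\}^d$. The instance consists of:

- all anchors;
- $u+\theta P_0$ for each ring place $u$, with $P_0$ given by Lemma 2.1 for the unit cube;
- $u+\theta\sigma(s_1+\frac12,\dots,s_d+\frac12)$ for each forbidden tuple at a node with place $u$.

A grain covers points only at a place that it touches. The large cube of a local translate covers no point. That of a stray translate covers points of at most one ring, anchor, or group. Translates local to pieces outside the finite network cover nothing and may be discarded.

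To put ring $g$ in state $s$, use for piece $(g,a)$ the translate at its base, moved by $\theta$ times the displacement from $X_a$ to $X_a(s)$. By (2.2), a satisfiable formula gives a cover with $6K$ translates.

Conversely, take a cover with at most $6K+\Delta$ translates, $f$ of them stray. A stray translate covers at most two anchors, so at most $f/2$ pieces lack a local translate. Counting as in (3.8), we find that $f\le2\Delta$ and that all but $O(\Delta)$ pieces have exactly one local translate.

For all but $O(\Delta)$ rings, therefore, the anchors and the image of $P_0$ are covered by six local translates, one for each piece. By Lemma 2.1, their six grains at the ring's place form a state $s$. The anchors keep each translate within $\theta/2$ of its base, so the grain of piece $(g,a)$ is the cube $X_a(s)$ of that state. The slits at the ring's nodes then show the same state.

Each stray translate covers points of $O(\nu)$ nodes. Hence all but $O(\Delta\nu)$ nodes have allowed tuples. The proof of Theorem 3.1 now concludes as before, with $t=O(1)$, $l=\Theta(1/\epsilon)$, and $k=\Theta(\rho^d/\epsilon^{d-1})$. Q.E.D.

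## 5. Matching Approximation Schemes

The upper bounds use the known combination of shifting and dynamic programming [7, 9]. We include the argument to record its dependence on the shape.

**THEOREM 5.1.** *Let the object be a fixed finite union of rational polytopes, of diameter $D$. Permit either the translates of finitely many rational positions or all congruent copies. Suppose that $\mu$ permitted copies cover an axis-parallel cube of side $D$. Then relative error $\epsilon\le1$ can be attained with exponent $O(\mu/\epsilon^{d-1})$.*

PROOF. A position is described by $O(1)$ real parameters. The subset of the input that it covers is determined by the signs of linearly many polynomials of bounded degree. In a fixed number of variables, the realizable sign conditions and sample points for them can be listed in polynomial time [2, Ch. 13]. We thus obtain $n^{O(1)}$ candidate copies.

Apply the shifting lemma [9, Lemma 2.1] along $d-1$ axes with $l=\lceil2d/\epsilon\rceil$. It reduces the problem, at a loss of a factor $(1+1/l)^{d-1}\le1+\epsilon$, to optimal covering in columns whose cross-sections are cubes of side $lD$.

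Cut a column into half-open slabs of thickness $D$. Assign each copy to the first slab in which it covers a point. It can cover points only in that slab and the next. An optimal cover assigns at most $2\mu l^{d-1}$ copies to a slab, since that many cover both slabs entirely. There are consequently $n^{O(\mu l^{d-1})}$ choices for each nonempty slab. Whether a slab is covered depends only on its own choice and the preceding one, so dynamic programming finds an optimum. Q.E.D.

For a block, $\mu=O(\kappa)$. For an arbitrary object, $\mu=O((D/\tilde D)^d)$. A convex object contains all midpoints between a diameter and its inscribed cube. It therefore contains a box with one side $\Omega(D)$ and the others $\Omega(\tilde D)$, which gives $\mu=O((D/\tilde D)^{d-1})$. Blocks with sides $\rho,1,\dots,1$ have $\kappa=\rho^{d-1}$, and we obtain the following.

**COROLLARY 5.2.** *Assume Gap-ETH, fix $d\ge2$, and let $\rho$ be sufficiently large and $\epsilon$ sufficiently small. The best exponent for relative error $\epsilon$ is:*

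(a) *$\Theta(\kappa/\epsilon^{d-1})$ for each rational block of aspect ratio $\rho$, with quarter turns;*

(b) *$\Theta((\rho/\epsilon)^{d-1})$ in the worst case over rational convex polytopes with $D/\tilde D\le\rho$, with quarter turns;*

(c) *$\Theta(\rho^d/\epsilon^{d-1})$ in the worst case over finite unions of rational polytopes with $D/\tilde D\le\rho$, with translations only.*

## 6. Conclusion

Under Gap-ETH, no replacement of the local algorithm in the shifting strategy, exact or approximate, removes the shape from the exponent in the three cases of Corollary 5.2. Nor can any other method do so.

For arbitrary rotations a gap remains between Theorems 3.1 and 5.1. It arises in Lemma 3.3, where we arrange many sites so that no thin block reaches more than a few. In the plane this is a form of the strip problem of Motzkin and Schmidt; see [4, 16]. It would be interesting to know whether free rotation really saves an unbounded factor in the exponent. Two further questions are whether Theorem 3.1(b) extends to every thin convex polytope, with $\kappa$ equal to $D^d$ divided by the volume, and what the exponent is for simple nonconvex objects such as annuli.
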